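# Linear-Time Probabilistic Deduction for All Conjunctive Queries to Conditional Constraint Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional constraint tree assigns to each edge of a tree of basic events an interval for each of the two conditional probabilities. Lukasiewicz (1999) computed the tightest entailed bounds for conjunctive queries that obey a path restriction. His technique takes linear time for point probabilities and polynomial time, by linear programming, for intervals. We remove both the path restriction and the linear programs. For every conditional constraint tree with $n$ nodes and interval probabilities, and for any two conjunctions $E$ and $F$ of basic events, we compute the tightest bounds for $Pr(F|E)$ exactly and deterministically with $O(n)$ arithmetic operations and comparisons.

## 1. Introduction

Uncertain knowledge often takes the form of ranges for conditional probabilities, with no information about independence. Probabilistic deduction asks for the exact range that such knowledge entails for another conditional probability.

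The global approach solves a linear program over all possible worlds (Nilsson, 1986). The problem is NP-hard in general (Georgakopoulos et al., 1988), but tree-like instances admit small linear programs (Andersen & Pretolani, 2001; Padmanabhan & Natarajan, 2019; Ganian et al., 2025). The local approach propagates bounds by inference rules. Dubois et al. (1990) and Amarger et al. (1991) study rules that chain bidirectional constraints, and Thöne (1994) obtains certain tight lower bounds on trees in linear time.

The closest earlier work is by Lukasiewicz (1999), who introduced conditional constraint trees. He considers queries with a conjunctive premise $E$ and a conjunctive conclusion $F$ such that *all paths from $E$ to $F$ share a node*. For trees with $n$ nodes and point probabilities, he computes tight answers in time $O(n)$. For interval probabilities, lower bounds still take time $O(n)$, but upper bounds come from a linear program with $n+1$ variables and $O(n^4)$ inequalities (his Theorems 4.12 and 4.14). The path restriction is essential to his technique, which cuts the tree at the shared node.

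Our main result, Theorem 4.8, strengthens these theorems in two ways.

- It covers **all** conjunctive queries. The events of the premise and of the conclusion may be interleaved in any way.
- It computes **both** tight bounds in deterministic time $O(n)$, **also for interval probabilities**.

The running time is proportional to the size of the input. As in the earlier work, each arithmetic operation and each comparison counts as one step.

We build on several known ideas. The quantity $H$ of Section 3 is the tree bound of Hunter (1976) and Worsley (1982); see also Fromer and Globerson (2009). Our lower bound has the shape of a formula that Wald and Globerson (2017) prove for fixed marginals and complete assignments. They also optimize over submeasures, as we do in Section 4.2. The recursion by leaves, chaining, and fusion, the quantities $\alpha$ and $\beta$, and the reduction in Lemma 3.2 are adapted from Lukasiewicz (1999). Our last optimization step combines prune-and-search (Megiddo, 1983) with tree contraction (Miller & Reif, 1985), in the spirit of Fernández-Baca and Slutzki (1997) and of Frederickson and Zhou (2017).

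Section 2 states the problem, and Section 3 provides tools for building models. Section 4 characterizes the two bounds and analyzes their computation. Section 5 compares the result with linear programming, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Stating the Deduction Problem

### 2.1 Conditional Constraint Trees and Queries

Let $T$ be an undirected tree whose node set $V$ consists of $n$ *basic events*. An *arc* $uv$ is an ordered pair of adjacent nodes. A *conditional constraint tree* has one constraint $(v|u)[\ell_{uv},h_{uv}]$ for each arc, where $0<\ell_{uv}\le h_{uv}\le1$.

A *world* is a set $W\subseteq V$, read as the set of true basic events. A *conjunctive event* is a nonempty set $E\subseteq V$, which is true in $W$ iff $E\subseteq W$. Juxtaposition denotes conjunction and a bar denotes negation. We write $\delta_W$ for the unit mass at $W$, and $x^+$ for $\max(0,x)$.

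A *model* is a finite nonnegative measure $\mu$ on the worlds such that
$$\ell_{uv}\,\mu(u)\le\mu(uv)\le h_{uv}\,\mu(u)\qquad\text{for all arcs }uv.$$
A *conjunctive query* $(F|E)$ consists of any two conjunctive events. Its *tight lower* and *tight upper answer* are the infimum and the supremum of $\mu(EF)/\mu(E)$ over all models with $\mu(E)>0$.

Scaling affects neither the constraints nor this ratio, so we do not require total mass one. Sums of models are models, and the mass of the empty world can be changed freely. We use one result of Lukasiewicz (1999, Theorem 3.2): *every conditional constraint tree has a model in which the world $V$ has positive mass.* We call such a model *positive*.

### 2.2 Motivating Example

Let $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ denote high water at four consecutive stations along a river. Neighboring stations are linked in both directions by the interval $[0.95,1]$. Let $\mathsf e$ and $\mathsf f$ denote the flooding of two meadows, with
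$$(\mathsf e|\mathsf b)[0.7,0.75],\quad(\mathsf b|\mathsf e)[0.5,1],\quad(\mathsf f|\mathsf c)[0.7,0.8],\quad(\mathsf c|\mathsf f)[0.5,1].$$
We observe high water at both outer stations and ask whether both meadows are flooded. This is the query $(\mathsf{ef}|\mathsf{ad})$. It violates the path restriction, since the paths from $\mathsf a$ to $\mathsf e$ and from $\mathsf d$ to $\mathsf f$ are disjoint. We will see that its tight answer is $[5/19,\,8/9]$.

## 3. Constructing Models

We first record the standard gluing of measures (Vorob'ev, 1962). A *marked part* of a measure $\mu$ is a measure $\nu$ with $0\le\nu\le\mu$.

**Lemma 3.1** *Let $V_1\cap V_2=\{v\}$, and let $\mu_i$ be a measure over $V_i$ with marked part $\nu_i$. Suppose that $\mu_1(v)=\mu_2(v)$, that $\nu_1(v)=\nu_2(v)$, and that $\nu_1$ and $\nu_2$ have equal total mass. Then some measure over $V_1\cup V_2$ has the marginals $\mu_i$, up to the mass of the empty world, and has a marked part with the marginals $\nu_i$.*

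**Proof.** Two measures that agree on $v$ and on $\bar v$ are the marginals of their conditionally independent product given $v$. Apply this to $\nu_1$ and $\nu_2$. Apply it also to $\mu_1-\nu_1$ and $\mu_2-\nu_2$, after adding mass to an empty world to equalize their totals. Add the two results. $\square$

**Lemma 3.2** *Every conjunctive query reduces in time $O(n)$ to one in which $E$ and $F$ partition the leaves.*

**Proof.** For each occurrence of a basic event in the query, attach a new leaf to that event with the interval $[1,1]$ in both directions, and use this leaf instead. Then repeatedly delete leaves that are not in the query.

Deleting a leaf $v$ with neighbor $u$ preserves the answer. Indeed, the edge has a model for every prescribed value of $\mu(u)$, namely one with $\mu(uv)=\ell_{uv}\mu(u)=\ell_{vu}\mu(v)$. So every model of the smaller tree extends by Lemma 3.1. $\square$

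From now on, queries have this form. For a possibly signed measure $\mu$, put $p_v=\mu(v)$, $d_{uv}=\mu(u\bar v)$, and
$$H=p_r-\sum_{uv\text{ directed away from }r}d_{uv}.\tag{1}$$
Since $p_u-d_{uv}=p_v-d_{vu}$, the value $H$ does not depend on the node $r$. Hence $H$ and $d$ determine $p$.

Let $E$ be any conjunctive event and let $r\in E$. A world satisfying $r\bar E$ satisfies $u\bar v$ for some arc $uv$ directed away from $r$. For $\mu\ge0$, this gives $p_r-\mu(E)\le\sum\mu(\bar Eu\bar v)$, that is,
$$\mu(E)\ \ge\ H+\sum_{uv\text{ directed away from }r}\mu(Eu\bar v).\tag{2}$$

Fix numbers $p^*_v>0$ with $\ell_{uv}p^*_u=\ell_{vu}p^*_v$ on all edges. Put $d^*_{uv}=(1-\ell_{uv})p^*_u$, and define $H^*$ from $p^*$ and $d^*$ by (1). These values put every conditional probability at its lower end. They dominate all models in the following sense.

**Lemma 3.3** *Every model with $p\ne0$ has a positive multiple with $p\le p^*$, $d\le d^*$, and $H\ge H^*$.*

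**Proof.** Scale the model so that $\max_vp_v/p^*_v=1$. Then $d_{uv}\le(1-\ell_{uv})p_u\le d^*_{uv}$. Evaluate (1) at a node $r$ with $p_r=p^*_r$. $\square$

**Lemma 3.4** *Let $\pi\ge0$ be a measure with $d(\pi)\le d^*$. There is a measure $\rho\ge0$, supported on worlds that miss some leaf, such that the signed measure*
$$\pi+\rho+(H^*-H(\pi))\,\delta_V$$
*has $p=p^*$ and $d=d^*$. In particular, it satisfies all constraints.*

**Proof.** Let $W_{uv}$ be the component of $u$ after deleting the edge between $u$ and $v$. The unit mass at $W_{uv}$ has $H=0$ and $d_{uv}=1$, and its other values of $d$ vanish. The measure $\delta_V$ has $H=1$ and $d=0$. So $\rho=\sum_{uv}(d^*_{uv}-d_{uv}(\pi))\,\delta_{W_{uv}}$ produces the required $H$ and $d$, and hence the required $p$. $\square$

The next lemma allows us to cancel a negative mass at $V$.

**Lemma 3.5** *If $n\ge2$, then some model $\mu^\circ$ has mass $1$ at $V$ and no mass at any other world that contains all leaves.*

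**Proof.** Scale a positive model to have mass $1$ at $V$. Any other world $W$ containing all leaves misses an inner node $v$. Let $W_1$ be the part of $W$ in one component of $T-v$, and replace $\delta_W$ by $\delta_{W_1}+\delta_{W\setminus W_1}$. This preserves $p$ and $d$, and both new worlds miss a leaf. $\square$

## 4. Probabilistic Deduction

Lower bounds reduce to a packing problem on $T$. For upper bounds, we split $T$ into the subtree spanned by $E$ and the subtrees attached to it. We describe each attached subtree by linearly many inequalities, which leaves an optimization problem in one variable.

### 4.1 Greatest Lower Bounds

A connected set $K\subseteq V$ is *good* if it avoids $E$ and meets $F$. An arc $uv$ *enters* $K$ if $u\notin K$ and $v\in K$. A *packing* gives nonnegative weights to the good sets such that, for each arc $uv$, the sets it enters have total weight at most $d^*_{uv}$. Let $M$ be the largest total weight of a packing. Every good set is entered by an arc, so $M\le N:=\sum_{uv}d^*_{uv}$.

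**Theorem 4.1** *The tight lower answer is $1$ if $M=0$. Otherwise, it is $(H^*)^+/((H^*)^++M)$.*

**Proof.** Scale a model with $\mu(E)>0$ as in Lemma 3.3. In each world satisfying $E\bar F$, some component of the set of false nodes is good. Assigning the mass of the world to one such component yields a packing, so $\mu(E\bar F)\le M$. Also $\mu(EF)\ge(H^*)^+$, by (2) applied to $EF$. This proves soundness and settles the case $M=0$.

Now let $M>0$, and take an optimal packing. Let $\pi$ give the weight of each good set $K$ to the world $V\setminus K$. Then $d(\pi)\le d^*$. Evaluating (1) at a node of $K$ shows $H(\delta_{V\setminus K})=0$, so $H(\pi)=0$. Apply Lemma 3.4, and add $-H^*\mu^\circ$ if $H^*<0$. The result is a model with $\mu(EF)=(H^*)^+$ and $\mu(E\bar F)\ge M$, so it attains the bound. $\square$

To compute $M$, root $T$ at a leaf $r\in E$ and proceed bottom-up.

LEAF (for a leaf $v\neq r$):
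$$a_v=b_v=0\ \text{ if }v\in E,\qquad a_v=b_v=N\ \text{ if }v\in F.$$

CHAINING (for a node $v$ with parent $u$):
$$x_v=\min(a_v,d^*_{uv}),\qquad a'_v=a_v-x_v,\qquad b'_v=b_v-x_v+d^*_{vu}.$$

FUSION (for an inner node $u$ with children $v$):
$$b_u=\min_vb'_v,\qquad a_u=\min\Big(b_u,\sum_va'_v\Big).$$

**Theorem 4.2** $M=\sum_{v\ne r}x_v$.

**Proof.** See Appendix A. $\square$

In the example, $p^*_{\mathsf a}=1$ gives $H^*=0.25$ and $M=0.3+0.3+0.05+0.05=0.7$. The tight lower answer is thus $5/19$.

### 4.2 Conclusion Subtrees

Let $T_E$ be the smallest subtree containing $E$. An *attachment* is a node $o$ of $T_E$ with a neighbor outside $T_E$. Its *conclusion subtree* consists of $o$ and the components of $T-T_E$ adjacent to $o$. We root it at $o$, so that its childless nodes belong to $F$.

In this subsection, we fix one conclusion subtree. For a node $v$ with parent $u$, we abbreviate $\ell=\ell_{uv}$, $h=h_{uv}$, and $k=\ell_{vu}$.

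Let $C_v$ be the set of triples $(p,w,z)$ for which the subtree rooted at $v$ has a model $\mu$ and a marked part $\nu$ such that:

- $\mu(v)=p$, $\nu(v)=w$, and $\nu$ has total mass $z$;
- $\nu$ is supported on worlds containing all childless nodes of this subtree.

The set $C_v$ is closed under increasing $p$, since we can add an unmarked multiple of a positive model.

We define $\alpha_v\in(0,1]$ and $\beta_v\ge0$ as follows, in constant time per edge.

LEAF:
$$\alpha_v=1,\qquad\beta_v=0.$$

CHAINING:
$$\alpha'_v=\max_{\lambda\in[\ell,h]}\min\Big(1,\ \lambda+\frac{\lambda\beta_v}k,\ 1-\lambda+\frac{\lambda\alpha_v}k\Big),\qquad\beta'_v=\frac hk(\beta_v+1-k).$$

FUSION:
$$\alpha_u=\min_v\alpha'_v,\qquad\beta_u=\min_v\beta'_v.$$

With these numbers, membership in $C_u$ can be decided greedily from the top. Fix $z>0$. A *state* at $u$ is a pair $(p,w)$ with $p>0$ and $w\le\alpha_up$, where $w$ may be negative. The *run* from this state has two steps.

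1. Replace $w$ by $\max(w,z-\beta_up)$. Fail if now $w>\alpha_up$.
2. For each child $v$, let $q$ be the largest number with $q\le hp$ and $w-p+q\le\alpha_vq/k$. Continue at $v$ from the state $(q/k,\ w-p+q)$.

The run *succeeds* if it fails at no node.

**Lemma 4.3**

*a) In step 2, the number $q$ exists, $q\ge\ell p$, and $w\le q+\beta_vq/k$.*

*b) If $(p,w,z)\in C_u$, then $z-\beta_up\le w\le\alpha_up$.*

*c) If $w\le z$ and the run from the state $(p,w)$ at $u$ succeeds, then $(p,\max(0,w,z-\beta_up),z)\in C_u$.*

*d) If $(\hat p,\hat w,z)\in C_u$, then the run succeeds from every state $(p,w)$ at $u$ with $p\ge\hat p$ and $p-w\ge\hat p-\hat w$.*

**Proof.** See Appendix B. $\square$

A change of coordinates simplifies the run. Put $P_o=1$ and $S_o=0$, and let $P_v=hP_u/k$ and $S_v=S_u+(1-k)P_v$. For every node $v$, define
$$A_v=(1-\alpha_v)P_v-S_v,\qquad B_v=(1+\beta_v)P_v-S_v,\qquad G_v=B_v-A_v>0.$$
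For a state $(p,w)$ at $v$, put
$$\xi=p/P_v,\qquad g=p-w,\qquad\tau=g/\xi-S_v,\qquad\zeta=z/\xi.$$
The conditions $w\le\alpha_vp$ and $w\ge z-\beta_vp$ become $\tau\ge A_v$ and $\tau+\zeta\le B_v$. Hence step 1 at $v$ is the *test* $\zeta\le G_v$, followed by the *ceiling* operator
$$(\tau,\zeta)\mapsto(\min(\tau,B_v-\zeta),\ \zeta).$$

In step 2, with primes for the values at the child $v$, we have
$$0<\xi'\le\xi,\qquad g'=g+(S_v-S_u)\,\xi'.\tag{3}$$
Thus $\xi'(\tau'+S_u)=\xi(\tau+S_u)$. The choice $q=hp$ means $\xi'=\xi$, and it is allowed iff $\tau\ge A_v$. Otherwise, maximality of $q$ gives $\tau'=A_v$. So step 2 is the *floor* operator
$$(\tau,\zeta)\mapsto\begin{cases}(\tau,\zeta)&\text{if }\tau\ge A_v,\\[1mm]\Big(A_v,\ \zeta\,\dfrac{A_v+S_u}{\tau+S_u}\Big)&\text{if }-S_u<\tau<A_v.\end{cases}$$
One of these cases applies whenever the earlier tests were passed. Indeed, $\tau+S_u=g/\xi\ge0$, and $\tau<A_v$ then implies $\xi(\tau+S_u)=\xi'(A_v+S_u)>0$.

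For $\tau_0\ge A_v$, the values $\zeta>0$ for which the run from $(\tau_0,\zeta)$ at $v$ succeeds form a nonempty interval $(0,\Phi_v(\tau_0)]$; see Lemma B.1 and the remark after it.

Call $v\ne o$ a *record* if $A_v>A_u$ for all proper ancestors $u$ of $v$. Put $\Gamma_o=\Phi_o(B_o)$, and put $\varphi_v=\Phi_v(A_v)$ for each record $v$. Finally, with $u$ denoting the parent of $v$, let
$$D_o(p,z)=\max\Big(0,\ z-\alpha_op,\ \max_{v\text{ record}}\Big[\Big(1+\frac{A_v+S_u}{\varphi_v}\Big)z-(1+S_u)\,p\Big]\Big).$$

**Theorem 4.4** *Let $p>0$ and $z\ge0$. Then $(p,z-y,z)\in C_o$ iff*
$$z\le\Gamma_op\qquad\text{and}\qquad D_o(p,z)\le y\le\min(z,\beta_op).$$

**Proof.** See Appendix B. $\square$

### 4.3 Least Upper Bounds

Throughout the treatment of upper bounds, $p^*$, $d^*$, and $H^*$ refer to the tree $T_E$. We root it at some $r\in E$.

The variable $z$ stands for $\mu(EF)$. We introduce a lower bound $D_v(z)$ and an upper bound $U_v$ for $\mu(EF\bar v)$. Put $D_o(z)=D_o(p^*_o,z)$ at attachments, and $D_v(z)=0$ at the other nodes of $T_E$. Let $U$ be the largest function on $T_E$ with
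$$U_v\le0\ \ (v\in E),\qquad U_o\le\beta_op^*_o\ \ (o\text{ an attachment}),\qquad U_v\le U_u+d^*_{uv}\ \ (uv\text{ an arc}).\tag{4}$$
This is a nonnegative shortest-distance function, computable by one upward and one downward pass.

Let $Z$ be the set of all $z\ge0$ such that $z\le\Gamma_op^*_o$ and $D_o(z)\le\min(z,U_o)$ at every attachment. These are linear inequalities in $z$ that hold at $0$, so $Z$ is an interval $[0,z_{\max}]$. For $z\in Z$, define bottom-up
$$t_u=\max\Big(D_u(z),\ \max_{v\text{ child of }u}\min(t_v,U_u)\Big),\qquad m(z)=\sum_u\ \sum_{v\text{ child of }u}(t_v-U_u)^+.\tag{5}$$

**Theorem 4.5** *The function $m$ is convex on $Z$. The tight upper answer is $1$ if $H^*\le0$. Otherwise, it is*
$$\min\Big(1,\ \max_{z\in Z}\frac z{H^*+m(z)}\Big).$$

**Proof.** See Appendix C. $\square$

In the example, $T_E$ is the path $\mathsf a,\mathsf b,\mathsf c,\mathsf d$, with $H^*=0.85$ and $U_{\mathsf b}=U_{\mathsf c}=0.05$. We get $D_{\mathsf b}(z)=(z-0.75)^+$ and $D_{\mathsf c}(z)=(z-0.8)^+$. Hence $Z=[0,0.8]$ and $m(z)=(z-0.75)^+$. The tight upper answer is $0.8/0.9=8/9$.

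### 4.4 Computational Complexity

Only two computations need more than a few passes over the tree.

**Lemma 4.6** *For each conclusion subtree, $\Gamma_o$ and all values $\varphi_v$ can be computed in total time linear in its size.*

**Lemma 4.7** *Given these values, the maximum in Theorem 4.5 can be computed in time $O(n)$.*

Both lemmas are proved in Appendix D. They lead to our main result.

**Theorem 4.8** *For every conditional constraint tree with $n$ nodes and every conjunctive query, the tight lower and the tight upper answer can be computed exactly and deterministically in time $O(n)$.*

**Proof.** Apply Lemma 3.2, which leaves at most $3n$ nodes. Theorems 4.1 and 4.2 give the lower answer in linear time.

The conclusion subtrees are edge-disjoint. So Lemma 4.6 yields, in time $O(n)$, all $\Gamma_o$ and the $O(n)$ affine functions that define the $D_o$. From these we obtain $U$ and $z_{\max}$ in linear time. Theorem 4.5 and Lemma 4.7 then give the upper answer. $\square$

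## 5. Comparison with Linear Programming Approaches

The table compares Theorem 4.8 with the earlier results on conditional constraint trees.

| Probabilities | Queries | Lukasiewicz (1999) | Theorem 4.8 |
|---|---|---|---|
| points | path-restricted | $O(n)$ | $O(n)$ |
| intervals | path-restricted, lower answer | $O(n)$ | $O(n)$ |
| intervals | path-restricted, upper answer | linear program with $O(n^4)$ inequalities | $O(n)$ |
| points or intervals | all conjunctive | not covered | $O(n)$ |

One may also approach unrestricted queries through compact linear programs of the kind cited in Section 1, but general solvers do not give Theorem 4.8. The small-treewidth solver of Dong et al. (2021) is approximate, and its running time has polylogarithmic factors and depends on the accuracy. The recent strongly polynomial algorithms for general linear programs are exact, but their bounds have high degree (see Li et al., 2026, and the references there).

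Wald and Globerson (2017) assume that the pairwise marginals on a tree are known and that every variable occurs in the query. They allow arbitrary finite domains, which we do not. Their general lower bound requires a linear program. In our setting, the marginals vary, unqueried nodes are allowed, and both bounds are computed directly.

## 6. Summary and Conclusions

Every conjunctive query to a conditional constraint tree can be answered tightly in linear time. Thus, neither interval probabilities nor interleaved premises and conclusions increase the order of the running time.

The bound counts arithmetic operations, not bit operations. We have also kept two features of the original framework: all lower bounds in the tree are positive, and queries contain no negations. We leave open whether linear time is possible without them.

## Appendix A. Proofs for Section 4.1

**Proof of Theorem 4.2.** Let $X_v$ be the sum of $x_{v'}$ over the proper descendants $v'$ of $v$.

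*The sum is attained.* For each $v\ne r$, we construct two weighted families that together respect the bounds $d^*$ on all arcs within the subtree of $v$:

- good sets strictly below $v$, of total weight $X_v$;
- *open* sets, which are connected, avoid $E$, and have top node $v$. Their total weight is $b_v$, of which at least $a_v$ meets $F$.

At a leaf, give the open set $\{v\}$ the weight $b_v$.

For CHAINING, move open sets of weight $x_v$ that meet $F$ to the first family. These are the sets entered by $uv$. Extend the other open sets by $u$, and add $\{u\}$ with weight $d^*_{vu}$. The open weight is now $b'_v$, of which at least $a'_v$ meets $F$.

For FUSION, keep open weight $b_u$ from each child $v$, of which at least $\min(a'_v,b_u)$ meets $F$. Lay out each of these families along the same interval of length $b_u$, so that the parts meeting $F$ jointly cover length at least $a_u$. Unite the sets lying over each point. This does not increase the weight entered by any arc.

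The last chaining step, at the root, leaves a packing of weight $\sum x_v$.

*No packing is larger.* Fix a packing. Let $\Delta_v$ be $X_v$ minus the weight of its sets strictly below $v$. Let $\hat b_v$ be the weight of the sets containing $v$. Let $\hat a_v$ be the weight of those among them that meet $F$ within the subtree of $v$. We prove by induction that
$$\Delta_v\ge0,\qquad\hat a_v\le a_v+\Delta_v,\qquad\hat b_v\le b_v+\Delta_v.$$
This is clear at leaves.

Let $\hat x_v$ be the weight of the sets with top node $v$. Then $\hat x_v\le\min(\hat a_v,d^*_{uv})\le x_v+\Delta_v$, so $\Delta'_v:=\Delta_v+x_v-\hat x_v\ge0$. For the parent $u$, we have $\Delta_u=\sum_v\Delta'_v\ge0$. For each child $v$,
$$\hat b_u\le\hat b_v-\hat x_v+d^*_{vu}\le b'_v+\Delta'_v,$$
and moreover
$$\hat a_u\le\sum_v(\hat a_v-\hat x_v)\le\sum_va'_v+\Delta_u.$$
Together with $\hat a_u\le\hat b_u$, this proves the claim at inner nodes $u$. At the root, $\Delta_r\ge0$ is the desired bound, because no good set contains $r$. $\square$

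## Appendix B. Proofs for Section 4.2

We first describe $C_u$ recursively. At a childless node, it is given by $0\le w=z\le p$. At any other node, $(p,w,z)\in C_u$ iff $0\le w\le\min(p,z)$ and, for each child $v$, there are $q\in[\ell p,hp]$ and $w'$ such that, with $p'=q/k$,
$$(p',w',z)\in C_v,\qquad w-w'\le p-q,\qquad w'-w\le p'-q,\qquad w+w'-z\le q.\tag{6}$$

For necessity, take $q=\mu(uv)$ and $w'=\nu(v)$. Then (6) holds with $\mu(v)$ in place of $p'$, and it remains true when $\mu(v)$ is increased to $q/k$.

For sufficiency, we need a marked mass $\nu(uv)$ between
$$\max(0,\ w+w'-z,\ w-p+q,\ w'-p'+q)\qquad\text{and}\qquad\min(w,w',q).$$
The stated conditions, together with $0\le w'\le\min(p',z)$, make each term on the left at most each term on the right. This gives a model of the edge with a marked part. Lemma 3.1 joins it to the subtree of $v$, and then joins the branches at $u$.

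**Proof of Lemma 4.3.** a) After step 1, we have $w\le\alpha'_vp$. Let $\lambda$ attain the maximum defining $\alpha'_v$. Then $\lambda p$ satisfies both conditions on $q$, and $w\le\lambda p(1+\beta_v/k)$. So the largest $q$ exists and is at least $\lambda p$.

The other parts are proved by induction, and they are immediate at childless nodes.

b) By (6) and the induction hypothesis,
$$z-w\le(z-w')+p'-q\le(\beta_v+1-k)p'\le\beta'_vp.$$
Also $w\le p$, $w\le q+\beta_vp'$, and $w\le p-q+\alpha_vp'$. Hence $w\le\alpha'_vp$. Now minimize over the children.

c) Let $w$ denote the value after step 1, which is still at most $z$. We must show $(p,w^+,z)\in C_u$. Clearly $w^+\le\min(p,z)$. For a child $v$, take $q$ from the run. Since $w-p+q\le z$, the induction hypothesis gives $(p',w',z)\in C_v$ for
$$w'=\max(0,\ w-p+q,\ z-\beta_vp').$$
We check the three inequalities of (6) with $w^+$ in place of $w$.

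The first follows from the definition of $w'$. The third holds for $w'=0$ because $w^+\le z$. It holds for $w'=w-p+q$ because also $w\le p$, and for $w'=z-\beta_vp'$ by a).

The second is clear unless $w'=z-\beta_vp'$. If $q=hp$, it follows from $z-w\le\beta'_vp=(\beta_v+1-k)p'$. If $q<hp$, then $w-p+q=\alpha_vp'$ by maximality. Success of step 1 at $v$ then gives $z-\beta_vp'\le w-p+q\le w$, which suffices.

d) By b), we have $z\le(\alpha_u+\beta_u)\hat p\le(\alpha_u+\beta_u)p$, so step 1 does not fail. It preserves $p-w\ge\hat p-\hat w$, because $(1+\beta_u)p-z\ge(1+\beta_u)\hat p-z\ge\hat p-\hat w$.

For a child $v$, let $\hat q,\hat p',\hat w'$ witness (6) for $(\hat p,\hat w,z)$. Then $\hat q\le hp$ and
$$w-p+\hat q\le\hat w-\hat p+\hat q\le\hat w'\le\alpha_v\hat q/k.$$
Hence the run chooses $q\ge\hat q$. Its next state $(p',w')$ satisfies $p'\ge\hat p'$ and
$$p'-w'=p-w+(1-k)p'\ge\hat p-\hat w+\hat p'-\hat q\ge\hat p'-\hat w'.$$
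The induction hypothesis applies at $v$. $\square$

Next, consider a sequence of floors and ceilings applied to $(\tau_0,s)$, where $\tau_0$ is fixed. We call $s$ the *input* and write $\sigma=\tau+\zeta$. An operator is *active* for $s$ if it changes the point that it receives. Floors never decrease $\tau$ or $\sigma$, ceilings never increase them, and no operator decreases $\zeta$.

**Lemma B.1** *If the sequence is defined for an input $s_1>0$, then it is defined on $[0,s_1]$. On this interval, after each operator, the point depends continuously on $s$, the value $\tau$ is nonincreasing, $\sigma$ is nondecreasing, and $\zeta$ increases strictly from $0$. In particular, an operator that is inactive for some input is inactive for all smaller inputs.*

**Proof.** We use induction along the sequence. A ceiling gives $\tau'=\min(\tau,B-\zeta)$, $\sigma'=\min(\sigma,B)$, and $\zeta'=\zeta$, which preserves all claims.

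A floor with parameters $A$ and $S$ that is inactive at $s_1$ is inactive throughout. Otherwise, $\tau+S>0$ throughout, and $\kappa=\max(1,(A+S)/(\tau+S))$ is continuous and nondecreasing in $s$. The claims follow from $\tau'=\max(\tau,A)$, $\zeta'=\kappa\zeta$, and $\sigma'=\sigma+(A-\tau)^++(\kappa-1)\zeta$. $\square$

Now impose the tests of a run from $v$ in top-down order. The first allows the inputs $(0,G_v]$. By Lemma B.1, each further test leaves a nonempty interval of the form $(0,s]$. This justifies the definition of $\Phi_v$.

**Proof of Theorem 4.4.** The case $z=0$ is trivial. Let $z>0$ and $w=z-y$. By Lemma 4.3 b), both sides of the equivalence imply $0\le w\le z$ and $z-\beta_op\le w\le\alpha_op$, so assume these inequalities.

By Lemma 4.3 c) and d), we have $(p,w,z)\in C_o$ iff the run from $(p,w)$ succeeds. This state has $\xi=p$, $\tau=1-w/p$, and $\zeta=z/p$, with $A_o\le\tau\le B_o-\zeta$. It remains to show that the run succeeds iff
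$$\zeta\le\Gamma_o\qquad\text{and}\qquad\zeta\,(A_v+S_u)\le\varphi_v\,(\tau+S_u)\ \text{ for every record }v\text{ with parent }u.\tag{7}$$

*Necessity.* All states of the run have $w\le z$. By Lemma 4.3 c) and d), success from such a state implies success from every state at the same node whose $\xi$ and $g$ are at least as large. Applying this to $(B_o,\zeta)$ gives $\zeta\le\Gamma_o$.

Let $v$ be a record. Then $A_v+S_u>0$, since $A_v>A_o\ge0$. Let $g$ be the value after step 1 at $u$, and let $\xi'$ and $g'$ be the values on arrival at $v$. Step 1 never increases $g$, so summing (3) along the path gives $g\le p(\tau+S_u)$. From $g'\ge(A_v+S_v)\xi'$ and (3), we get $g\ge(A_v+S_u)\xi'$. Thus
$$\xi'\le\xi'':=p\,\frac{\tau+S_u}{A_v+S_u}.$$
The state at $v$ with coordinates $(A_v,z/\xi'')$ has
$$g''=\xi''(A_v+S_v)=p(\tau+S_u)+(S_v-S_u)\xi''\ge g'.$$
So the run from it succeeds. Hence $z/\xi''\le\varphi_v$, which is the inequality for $v$ in (7).

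*Sufficiency.* Assume (7), and follow the run along any path from $o$. Since no operator decreases $\zeta$, we have $\Gamma_o\le G_v$ for all $v$. Hence all tests before the first active operator are passed.

Suppose that this operator is the floor at $v$. Then $A_v>\tau\ge A_{v'}$ for all proper ancestors $v'$, so $v$ is a record. By (7), the new point is $(A_v,\zeta')$ with $\zeta'\le\varphi_v$. All later tests are therefore passed.

Suppose instead that it is a ceiling. Compare with the run from $(B_o,\zeta)$, which succeeds by (7). Up to this ceiling, that run keeps its first coordinate at least $\tau$, so its floors are inactive and its second coordinate remains $\zeta$. The ceiling maps both points to the same point. Again, all later tests are passed. $\square$

## Appendix C. Proofs for Section 4.3

For a function $y$ on $T_E$, let $c(y)=\sum(y_v-y_u)^+$, summed over all arcs from a parent $u$ to a child $v$.

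**Lemma C.1** *For $z\in Z$, the value $m(z)$ is the minimum of $c(y)$ subject to $D(z)\le y\le U$. Some minimizer satisfies $y\le z$ and $y_v-y_u\le d^*_{uv}$ for all arcs $uv$, in both directions.*

**Proof.** Let $D(z)\le y\le U$. Let $c_u$ and $m_u$ be the parts of $c(y)$ and $m(z)$ that come from the edges below $u$. We show by induction that $c_u\ge m_u+(t_u-y_u)^+$. For each child $v$, the induction hypothesis and $y_u\le U_u$ give
$$c_v+(y_v-y_u)^+\ \ge\ m_v+(t_v-y_u)^+\ =\ m_v+(t_v-U_u)^++(\min(t_v,U_u)-y_u)^+.$$
Summing over the children and using $D_u(z)\le y_u$ proves the claim. Hence $c(y)\ge m(z)$.

Conversely, $z\in Z$ implies $D(z)\le t\le\min(z,U)$. Put $y_r=t_r$, and put $y_v=\max(t_v,y_u-d^*_{vu})$ for each child $v$ of $u$. By (4) and induction, $t\le y\le\min(z,U)$. Moreover, $y_u-y_v\le d^*_{vu}$ and
$$(y_v-y_u)^+\le(t_v-t_u)^+\le(t_v-U_u)^+\le d^*_{uv}.$$
In particular, $c(y)\le m(z)$. $\square$

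**Proof of Theorem 4.5.** Since $c$ and all $D_v$ are convex, Lemma C.1 shows that $m$ is convex. By (5), it is also continuous and piecewise linear, with $m(0)=0$.

*Soundness for $H^*>0$.* Take a model with $\mu(E)>0$. Scale it so that its marginal on $T_E$ satisfies Lemma 3.3. Put $z=\mu(EF)$ and $y_v=\mu(EF\bar v)$.

Marking the worlds that satisfy $EF$ shows $(p_o,z-y_o,z)\in C_o$ for every attachment. Hence also $(p^*_o,z-y_o,z)\in C_o$. By Theorem 4.4, we get $z\le\Gamma_op^*_o$ and $D_o(z)\le y_o\le\min(z,\beta_op^*_o)$.

Furthermore, $y$ vanishes on $E$, and $(y_v-y_u)^+\le\mu(Eu\bar v)\le d^*_{uv}$ for all arcs. Thus $y$ satisfies (4), so $y\le U$ and $z\in Z$. By (2) and Lemma C.1,
$$\mu(E)\ge H^*+c(y)\ge H^*+m(z).$$

*Completeness for $H^*>0$.* By continuity, some $z\in Z$ makes $z/(H^*+m(z))$ equal to the claimed answer. In particular, $z\le H^*+m(z)$. Take the minimizer $y$ from Lemma C.1, and define a measure over $T_E$ by
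$$\pi=\int_0^z\delta_{\{v\,:\,y_v\le\theta\}}\,d\theta.$$
It has total mass $z$, and all its worlds contain $E$. It satisfies $\pi(\bar v)=y_v$ and $d_{uv}(\pi)=(y_v-y_u)^+\le d^*_{uv}$. Hence $H(\pi)=z-m(z)\le H^*$.

Lemma 3.4 therefore gives a model of $T_E$ with marked part $\pi$, with $p=p^*$, and with
$$\mu(E)=z+H^*-H(\pi)=H^*+m(z).$$
By Theorem 4.4, $(p^*_o,z-y_o,z)\in C_o$ at every attachment. Attach the corresponding models by Lemma 3.1. All marked worlds then satisfy $EF$, so $\mu(EF)\ge z$, and the bound is attained.

*The case $H^*\le0$.* Here $T_E$ has at least two nodes. Apply Lemma 3.4 to $T_E$ with $\pi=0$, and add $(\varepsilon-H^*)\mu^\circ$ for some $\varepsilon>0$. This gives a model of $T_E$ with $p\ge p^*$ and $\mu(E)=\varepsilon$. All of this mass lies on the world containing every node of $T_E$, and we mark it.

For small $\varepsilon$, we have $D_o(\varepsilon)=0$ and $\varepsilon\le\Gamma_op^*_o$, so $(p_o,\varepsilon,\varepsilon)\in C_o$ at every attachment. Lemma 3.1 yields a model of $T$ with $\mu(EF)=\mu(E)=\varepsilon$. $\square$

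## Appendix D. Proofs for Section 4.4

### D.1 Computing the Thresholds

We compute $\Phi_v(\tau_0)$ in one depth-first traversal, lowering the input whenever a test fails. Recomputing the current path after each failure would be too slow. Instead, we recover the current point from a line on which it is known to lie, without knowing the input.

A list of operators splits into *blocks*, which are the maximal stretches of operators of one kind. The list is *reduced* if $A$ increases strictly within each floor block and $B$ decreases strictly within each ceiling block. We store the blocks, and the operators in each block, in doubly linked lists.

**Lemma D.1** *Suppose that a reduced list maps $(\tau_0,s)$, for an unknown input $s$, to a point on a given line $\zeta=a\tau+b$ with $a\ge0$. We can find this point in time $O(1+j)$, while deleting $j\ge0$ operators that are inactive for $s$ and leaving the list reduced.*

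**Proof.** Let $\tau^*$ be the first coordinate of the point. The *level* of a floor is $A$, and the level of a ceiling is $(B-b)/(1+a)$. The last operator of a floor block has its largest level, and the last operator of a ceiling block has its smallest level.

Start with $\mathit{lo}=-\infty$ and $\mathit{hi}=+\infty$, and scan the blocks backwards. Let $c$ be the level of the last operator in the current block.

- At a floor block, stop and return $\mathit{hi}$ if $c\ge\mathit{hi}$. Otherwise, put $\mathit{lo}=\max(\mathit{lo},c)$.
- At a ceiling block, stop and return $\mathit{lo}$ if $c\le\mathit{lo}$. Otherwise, put $\mathit{hi}=\min(\mathit{hi},c)$.
- If the list is exhausted, return $\max(\mathit{lo},\min(\mathit{hi},\tau_0))$.

Call a block *passed* if it was scanned without stopping. Throughout, $\mathit{lo}<\mathit{hi}$.

*The returned value is $\tau^*$.* For a real $c$, put $\sigma_c=(1+a)c+b$, and consider the properties
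$$\mathrm{Up}(c):\ \tau\ge c\ \text{ or }\ \sigma\ge\sigma_c,\qquad\qquad\mathrm{Down}(c):\ \tau\le c\ \text{ or }\ \sigma\le\sigma_c.$$
On the given line, they mean $\tau\ge c$ and $\tau\le c$, respectively.

The property $\mathrm{Up}(c)$ holds after a floor of level at least $c$. It is preserved by all floors and by ceilings of level at least $c$. Symmetrically, $\mathrm{Down}(c)$ holds after a ceiling of level at most $c$. It is preserved by all ceilings and by floors of level at most $c$.

Applied within the passed blocks, these facts give $\mathit{lo}\le\tau^*\le\mathit{hi}$. A stopping floor block establishes $\mathrm{Up}(\mathit{hi})$, so $\tau^*=\mathit{hi}$. A stopping ceiling block establishes $\mathrm{Down}(\mathit{lo})$, so $\tau^*=\mathit{lo}$. If the list is exhausted, the initial point satisfies $\mathrm{Up}(\min(\tau_0,\mathit{hi}))$ and $\mathrm{Down}(\max(\tau_0,\mathit{lo}))$. Both are preserved, which proves the third case.

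*Deletions.* Suppose that $\tau^*>\mathit{lo}$. Going backwards through the passed blocks, $\tau>\mathit{lo}$ remains true: ceilings do not increase $\tau$, and a floor whose output has $\tau>A$ was inactive. So all passed floors are inactive, and we delete them.

Otherwise, $\tau^*=\mathit{lo}<\mathit{hi}$. The same argument with $\sigma<\sigma_{\mathit{hi}}$ shows that all passed ceilings are inactive, and we delete them.

Since the two kinds of blocks alternate, at least $(i-1)/2$ of $i$ passed blocks disappear. This pays for the scan. Finally, join neighboring blocks of the same kind from front to back. At each join, delete operators from the front of the later block until strict monotonicity is restored. These operators are inactive, because the last operator of the earlier block already enforces their condition. $\square$

**Proof of Lemma 4.6.** We first compute a single value $\Phi_v(\tau_0)$ in linear time. Traverse the subtree of $v$ depth-first. On arriving at a node, we enter its floor (except at $v$), perform its test, and enter its ceiling. On returning, we leave these operators in reverse order.

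Let $s$ be the largest input that passes all tests performed so far, starting with $s=G_v$. We do not store $s$. We maintain:

- the image $(\tau,\zeta)$ of $(\tau_0,s)$ under the operators on the current path;
- a reduced sublist $L$ of these operators that contains all those active for $s$.

Since the omitted operators are inactive, $L$ produces the same image. There are three kinds of steps.

*Entering an operator.* If it is active at the current point, apply it and append it to $L$. Being active, it is strictly stronger than an immediately preceding operator of the same kind, so $L$ stays reduced.

*Performing a test $\zeta\le G$.* If the test fails, then by Lemma B.1 the input $s$ drops to the unique value whose image has $\zeta=G$. The omitted operators remain inactive. Lemma D.1, applied to the line $\zeta=G$, finds the new point.

*Leaving an operator.* If it is not in $L$, nothing changes. Otherwise, it is the last member of $L$, and we remove it. Let $(\tau_1,\zeta_1)$ be the current point. For a ceiling, the preceding point lies on the line $\zeta=\zeta_1$. For a floor with parameters $A$ and $S$, it lies on the line
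$$\zeta=\zeta_1\,\frac{\tau+S}{\tau_1+S}.$$
Here $\tau_1+S\ge A+S>0$, because this floor was once active. In both cases, Lemma D.1 recovers the preceding point.

At the end, the stored point is $(\tau_0,\Phi_v(\tau_0))$. Each operator is inserted and deleted at most once, so the traversal takes linear time. One traversal gives $\Gamma_o$.

We compute the values $\varphi_v$ bottom-up. Let $v'$ be a record below the record $v$, with no record between them. All nodes in between have $A\le A_v$. So a run from $(A_v,s)$ reaches the floor of $v'$ with $\tau\le A_v<A_{v'}$, and leaves it with $\tau=A_{v'}$.

When computing $\varphi_v$, we may therefore delete everything below $v'$ and replace its test by $\zeta\le\varphi_{v'}$. The resulting trees for different records are edge-disjoint. Hence all traversals together take linear time. $\square$

### D.2 Maximizing the Ratio

**Proof of Lemma 4.7.** We maintain a closed interval $I\subseteq Z$ containing a maximizer, and a forest in which every inner node has two children.

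Each leaf has a value that is affine in $z$. Each node has a *cap* $Q$, which is affine in $z$ or $+\infty$. A node of value $x$ outputs $\min(x,Q)$ and incurs the *charge* $(x-Q)^+$. The value of an inner node is the larger output of its children. The invariant is that, on $I$, the function $m$ equals the total charge plus a stored affine function.

Initially, $I=Z$. We obtain the forest from (5) by writing all maxima, including those in $D_u$, as binary trees. The node computing $t_v$ gets the cap $U_u$, where $u$ is the parent of $v$. All other caps are infinite. This forest has size $O(n)$.

*Shrinking the interval.* Let $m'$ be the right derivative of $m$. The right derivative of the ratio has the sign of $H^*+m(z)-z\,m'(z)$. This expression is nonincreasing because $m$ is convex. At an interior point $z_0$ of $I$, we evaluate it in one pass over the forest by carrying values and right derivatives. If it is positive, we keep the part of $I$ to the right of $z_0$. Otherwise, we keep the part to the left.

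*Shrinking the forest.* We use three configurations. Each involves at most six values and caps, and it can be simplified once their order is fixed on $I$. First, add the charges of its leaves, which are then affine, to the stored function. Let $f_1$ and $f_2$ denote the outputs of these leaves.

1. *A tree consisting of one leaf.* Delete it.
2. *A node with two leaf children.* Make it a leaf of value $\max(f_1,f_2)$.
3. *A node $v_1$ and its parent $v_2$, each with exactly one leaf child.* Let $f_i$ belong to $v_i$. Let the other child $v_0$ of $v_1$ have value $x$ and cap $Q_1$, and let $v_1$ have cap $Q_2$. The charges of $v_0$ and $v_1$ sum to
$$(x-Q_1)^++\big(\max(f_1,\min(x,Q_1))-Q_2\big)^+.$$
   - If $f_1\le Q_2$, this equals $(x-\min(Q_1,Q_2))^+$, and $v_2$ has the value $\max(f_1,f_2,\min(x,Q_1,Q_2))$. Replace the children of $v_2$ by $v_0$, with cap $\min(Q_1,Q_2)$, and a leaf of value $\max(f_1,f_2)$ with infinite cap.
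   - If $f_1\ge Q_2$, it equals $f_1-Q_2+(x-\min(Q_1,f_1))^+$, and $v_2$ has the value $\max(f_2,Q_2)$. Add $f_1-Q_2$ to the stored function. Make $v_2$ a leaf of that value, and make $v_0$ a root with cap $\min(Q_1,f_1)$.

Each simplification preserves the invariant and removes at least one leaf. In types 2 and 3, it preserves the value and the cap of the top node. Thus, configurations can be simplified independently if they have no leaves in common.

*Counting.* Suppose that the forest has $\Lambda$ leaves, $i_0$ one-leaf trees, $i_1$ nodes with exactly one leaf child, and $i_2$ nodes with two leaf children. Then $\Lambda=i_0+i_1+2i_2$.

At most $i_2$ inner nodes have no leaf child. The $i_1$ nodes with one leaf child form vertical chains. Each chain ends directly above its own inner node with zero or two leaf children, so there are at most $2i_2$ chains. Pairing consecutive nodes in each chain, we obtain in total
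$$K\ \ge\ i_0+\max(i_2,\,i_1/2)\ \ge\ \Lambda/4$$
configurations without common leaves.

Their affine functions have at most $15K$ crossing points that matter. Shrink $I$ at the median of those in its interior, and do this five times or until none remain. Medians take linear time (Blum et al., 1973). At most $15K/32<K/2$ crossing points remain in the interior. So at least half of the configurations have a fixed order on $I$, and we simplify them.

A round thus takes time $O(\Lambda)$ and leaves at most $7\Lambda/8$ leaves. After total time $O(n)$, the forest is empty and $m$ is affine on $I$. The ratio is then monotone on $I$, and its maximum is at an endpoint. $\square$
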